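# The Price of Low Regret in Monte Carlo Tree Search on Heuristic Plateaus

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo Tree Search (MCTS) is built on the premise that a better Multi-Armed Bandit (MAB) at each node gives a better search. Asai and Wissow (2024) observed the opposite in classical planning: their UCB1-Uniform solved far more problems than an asymptotically optimal bandit for the same distributions. They left the reason open. This paper determines, up to logarithmic factors, the trade-off between regret and search time on heuristic plateaus, over all selection rules and backups that depend on the explored subtree. With uniform rewards, worst-case regret $t^\alpha$ at every node forces $d^{2/(1+\alpha)}$ evaluations to cross a plateau of depth $d$. For Gaussian and short-tailed Generalized Pareto rewards the exponent is $(1+\gamma)/(\alpha+\gamma)$, where $\gamma$ is set by the tail. We give a tree policy (GUCT-Backjump) that attains the whole curve and is also asymptotically optimal for uniform rewards. We further prove that UCB1-Uniform crosses in linear time but has linear regret, while its asymptotically optimal competitor needs time $e^{\Omega(\sqrt d)}$.

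## 1 Introduction

Recent progress on MCTS for classical planning has come from matching the bandit to the distribution of heuristic values. Within the framework of Schulte and Keller (2014), Wissow and Asai (2024) replaced the bounded-reward bandit of UCT (Kocsis and Szepesvári 2006) with a Gaussian one. Asai and Wissow (2024) then argued from Extreme Value Theory for uniform rewards of unknown support, and proposed UCB1-Uniform.

One of their experiments does not fit this program. The uniform model already has an asymptotically optimal bandit, CHK-Uniform (Cowan and Katehakis 2015). With the FF heuristic it solved 375.4 of 772 instances on average, against 606.4 for UCB1-Uniform. Asai and Wissow noted the same reversal among Gaussian bandits and asked for a theoretical account. They also remarked that UCB1-Uniform behaves in a depth-first way on plateaus. This leaves two possibilities. Existing low-regret bandits may happen to search badly, or low regret may itself be incompatible with fast search.

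This paper shows that both are true on plateaus, and determines how much of the slowdown is unavoidable. Suppose that $n$ samples locate the mean of a reward distribution to within about $n^{-\gamma}$. Our main result (Thm. 5) is that, among tree policies with worst-case regret $\tilde O(t^\alpha)$, the optimal number of evaluations to leave a plateau with exit distance $d$ and exit density $p$ is

$$\tilde\Theta\!\left(d^{\frac{1+\gamma}{\alpha+\gamma}}+\frac1p\right).$$

The lower bound allows a node to use everything known about its subtree, so no choice of backup avoids it. The upper bound comes from depth-first dives with random backjumps. Any single node commits to one child only rarely, but the nodes along a path commit together.

For uniform rewards ($\gamma=1$) and constant $p$, the results are as follows.

| Tree policy | Worst-case regret | Asymptotically optimal | Evaluations to escape |
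|---|---|---|---|
| UCB1-Uniform (Thm. 1) | $\Theta(t)$ | no | $\Theta(d)$ |
| CHK-Uniform (Thm. 2) | not analyzed here | yes | $e^{\Omega(\sqrt d)}$ |
| Any policy (Thm. 4) | $\tilde O(t^\alpha)$ | either | $\tilde\Omega(d^{2/(1+\alpha)})$ |
| GUCT-Backjump (Thm. 5) | $O(t^\alpha\log^2t)$ | yes | $O(d^{2/(1+\alpha)}\log d)$ |

Here $0\le\alpha<1$. Polylogarithmic worst-case regret thus costs a quadratic slowdown, and nothing more. Asymptotic optimality alone is compatible with time $d^{1+\epsilon}$.

## 2 Preliminaries

The search space is an infinite tree with a fixed branching factor $K\ge2$. The children of a node $v$ are $v1,\dots,vK$, and the subtree of $v$ includes $v$. Each node carries a *label*, which consists of a reward $X_v$ (its negated heuristic value) and a seed uniform on $[0,1]$. Seeds supply the randomness of the algorithm. All rewards and seeds are independent.

We write $a\wedge b=\min(a,b)$. Logarithms are natural unless marked, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of logarithms. The constant $C$ may change between lines. It may depend on $K$, the reward family and the exponents, but not on $d$, $p$ or a time horizon.

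### 2.1 Multi-Armed Bandit (MAB)

Arm $i$ yields i.i.d. rewards with mean $\mu_i$. Let $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$, and let $N_i(t)$ count the pulls of $i$ among the first $t$. The regret is the expectation of $\hat R(t)=\sum_i\Delta_iN_i(t)$.

For uniform arms $U(l_i,u_i)$, any bandit whose regret is $o(t^a)$ for every $a>0$ on every instance satisfies

$$\liminf_{t\to\infty}\frac{\mathbb E\hat R(t)}{\log t}\ \ge\sum_{i:\Delta_i>0}\frac{\Delta_i}{\log\left(1+2\Delta_i/(u_i-l_i)\right)}\tag{1}$$

(Burnetas and Katehakis 1996; Cowan and Katehakis 2015). We call a bandit *asymptotically optimal* if this ratio converges to the right-hand side on every instance.

Suppose that $t$ pulls have been made, and that an arm has $s$ rewards with minimum $\hat l$ and maximum $\hat u$. The two existing bandits pull an arm with the largest index:

$$\text{UCB1-Uniform: }\ \frac{\hat u+\hat l}2+(\hat u-\hat l)\sqrt{6s\log t},\qquad\text{CHK-Uniform: }\ \hat l+\frac{\hat u-\hat l}2\,t^{1/(s-2)}.$$

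They begin by pulling each arm twice and three times, respectively.

### 2.2 Tree Policies

**Definition 1 (Tree policy).** A tree policy assigns a measurable rule $\pi_v$ to each node $v$. The rule sees the nodes evaluated so far in the subtree of $v$, in order and with their labels, and returns a child of $v$. A *trial at $v$* evaluates $v$ if it is unevaluated, which reveals its label. Otherwise it *pulls* the child returned by $\pi_v$, meaning that it runs a trial at that child. The search repeats trials at the root.

This covers any bandit, with Monte Carlo backup, Full Bellman backup or any other statistic of the subtree. Each trial evaluates one node, so each pull returns one reward, as in a MAB. Planners usually evaluate all successors of a leaf at once, which we do not model.

The *stream* of $v$ is the sequence of nodes evaluated when trials at $v$ are repeated forever. It depends only on the labels in the subtree of $v$. In any search, the trials that reach $v$ produce a prefix of this stream.

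**Definition 2 (Regret of a tree policy).** Let $\mathcal F$ be a family of distributions. An *instance at $v$* is a choice of $F_0,\dots,F_K\in\mathcal F$, with $X_v\sim F_0$ and all rewards in the subtree of $vi$ drawn from $F_i$. The children of $v$ are the arms. For $q\ge1$, let

$$R_q(t)=\sup\left(\mathbb E\,\hat R(t)^q\right)^{1/q},$$

where the supremum is over all nodes and all instances. The *worst-case regret* is $R=R_1$.

**Lemma 1.** Let $w_1,w_2,\dots$ be nodes such that $w_j$ is determined by the labels of $w_1,\dots,w_{j-1}$, none of which lies in the subtree of $w_j$.

(a) Given these labels, the labels in the subtree of $w_j$ have their original joint distribution.

(b) Let $Z_w\ge0$ depend only on the labels in the subtree of $w$, with $\mathbb EZ_w\le z$ for all $w$. Let $S$ be a stopping time for this sequence of labels, possibly using independent extra randomness. Then $\mathbb E\sum_{j\le S}Z_{w_j}\le z\,\mathbb ES$.

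*Proof.* The event $\{w_j=w\}$, and on it the earlier labels, are determined outside the subtree of $w$. This gives (a). It also shows that $\{w_j=w,\ S\ge j\}$ is independent of $Z_w$. Summing over $w$ and $j$ gives (b). ∎

By (a), a subtree with identically distributed rewards has an i.i.d. stream of labels. Streams of disjoint subtrees are independent. Hence, when an ordinary bandit is run at every node, $R$ is its ordinary worst-case regret over $\mathcal F$.

## 3 Plateau Search with MABs

On a plateau the heuristic gives no guidance until the search reaches an *exit*, a state from which progress is visible (Hoffmann 2005). As in Platnick et al. (2025), we describe a plateau by the distance and density of its exits.

**Definition 3 (Plateau).** In the plateau $(F,d,p)$, with $d\ge1$ and $0<p\le1$, every reward has distribution $F$. Each node of depth at least $d$ is an exit with probability $p$, independently of everything else. The *escape time* $\tau$ is the number of trials until an exit is evaluated, and $\tau_d$ is the number until a node of depth $d$ is evaluated.

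Clearly $\tau\ge\tau_d>d$ and $\mathbb E\tau\ge1/p$. Depth-first search needs only $d+1/p$ trials in expectation. Our lower bounds concern $\tau_d$, so they also hold for any other placement of exits at depth $d$ or more.

We first examine the two existing bandits. Both are invariant under increasing affine maps of the rewards, so in the proofs we take $F=U(0,1)$.

**Theorem 1.** For uniform $F$, MCTS with UCB1-Uniform has $\mathbb E\tau=O(d)+1/p$. There is a uniform instance on which UCB1-Uniform has regret $\Omega(t)$.

*Proof.* We claim that, for rewards in $[0,1]$, an arm chosen by the index while its range $\hat u-\hat l$ is at least $1/4$ is chosen forever.

Divide all indices by $\lambda_t=\sqrt{6\log t}$, where $t\ge4$. A new reward that widens the range by $x$ moves the midpoint by $x/2$, so it cannot lower the index. Midpoints of different arms differ by at most 1. After the pull, the lead of the chosen arm over any other arm has therefore grown by at least

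$$\frac{\sqrt{s+1}-\sqrt s}4-\left(\frac1{\lambda_t}-\frac1{\lambda_{t+1}}\right)\ \ge\ \frac1{8\sqrt t}-\frac1{7t}\ >0 .$$

The claim follows by induction.

Let $k_w$ be the least $s$ for which the first $s$ rewards in the stream of $w$ have range at least $1/4$. Then $\mathbb P(k_w>s)\le2^{1-s}$, so $A=\mathbb Ee^{k_w/2}$ is finite. A child $w$ pulled more than $k_w$ times receives all later pulls. Thus each node has exactly one child that is pulled infinitely often, and every other child $w$ is pulled at most $k_w$ times.

Following the infinitely pulled children from the root gives a path $v_0,\dots,v_d$. At most $d+\sum_wk_w$ trials fail to reach $v_d$, where $w$ ranges over the siblings of $v_1,\dots,v_d$. For a fixed path these $k_w$ are independent. By Jensen's inequality,

$$\mathbb E\max_{\text{paths}}\sum_wk_w\le2\log\left(K^dA^{(K-1)d}\right)=O(d).$$

The trials that reach $v_d$ find an exit after $1/p$ attempts on average.

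For the regret, let arm 1 be $U(0,1)$ and the others $U(0,1/2)$. With positive probability, both initial rewards of arm 1 are below $1/8$ and every other arm has initial range at least $1/4$. Arm 1 then has the smallest index, and by the claim it is never pulled again. ∎

This is consistent with the regret bound of Asai and Wissow, which contains a term cubic in $t$.

**Theorem 2.** For uniform $F$, MCTS with CHK-Uniform has $\mathbb P(\tau_d\le e^{\sqrt d/6})\to0$ as $d\to\infty$.

*Proof.* Let $\hat l_s,\hat u_s$ be the extremes of the first $s$ rewards of a stream. Maximizing the index is the same as maximizing twice the index minus one, which is

$$\psi(s,t)=\hat l_s-(1-\hat u_s)+(\hat u_s-\hat l_s)\left(t^{1/(s-2)}-1\right).$$

Call a node *regular* if its stream has $\psi(s,t)\ge1/s$ for all $s\ge3$ and $t\ge As$, where $A\ge1$ is chosen next. With $\rho=\hat u_3-\hat l_3>0$, such $s$ and $t$ satisfy

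$$s\,\psi(s,t)\ge\rho\log A-\sup_{n\ge3}\left[n(1-\hat u_n)-\rho\log n\right].$$

We have $\mathbb P(2^j(1-\hat u_{2^j})>\sqrt j)\le e^{-\sqrt j}$. By Borel–Cantelli and the monotonicity of $\hat u_n$, the supremum is almost surely finite. We can therefore fix $A$ so that a node is irregular with probability at most $(4K)^{-2}$.

On each path $v_0,\dots,v_d$ from the root, designate one sibling of each of $v_1,\dots,v_d$. Their streams are independent. Except with probability $K^d2^d(4K)^{-d}=2^{-d}$, every path has at least $d/2$ regular designated siblings.

Let $T=\lfloor e^{\sqrt d/6}\rfloor$. Since $\mathbb P(\hat l_s>3\log T/s)\le T^{-3}$, Lemma 1 shows that, except with probability $1/T$, the streams of the first $T$ evaluated nodes satisfy $\hat l_s\le3\log T/s$ for all $s\le T$. For these streams, $\psi(s,t)\le7\log T/s$ whenever $4\log T\le s\le T$ and $t\le T$.

Suppose that both events hold and that $v_d$ is evaluated within $T$ trials. Let $t_k$ of these trials reach $v_k$. Take $k$ such that $v_{k+1}$ has a regular designated sibling and $s=t_{k+1}-1\ge4\log T$. There are at least $d/2-4\log T-1$ such $k$.

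Just before the last pull of $v_{k+1}$, let $v_k$ have made $t\ge s$ pulls, of which $s'$ went to the sibling. Either $t<As'$, or comparing the two indices gives $1/s'\le7\log T/s$. In both cases $s'\ge s/(A+7\log T)$, so

$$t_k-1\ge(t_{k+1}-1)\left(1+\frac1{A+7\log T}\right).$$

Multiplying these inequalities gives $2\log T\,(A+7\log T)\ge d/2-4\log T-1$. The left side is $(14/36+o(1))d$, a contradiction for large $d$. ∎

**Earlier lower bounds.** Coquelin and Munos (2007) and Orseau and Munos (2024) construct deceptive trees on which UCT and specific variants are extremely slow. Asai (2026) bounds the expected effort of greedy best-first search under independent heuristic noise. Like Thm. 2, these results concern particular algorithms, and leave open whether another one would do better.

**Other costs of low regret.** For a single bandit, low regret limits the quality of the final recommendation (Bubeck, Munos, and Stoltz 2009), which led Tolpin and Shimony (2012) to modify MCTS. Kalvit and Zeevi (2021) describe how standard bandits divide their pulls among equal arms, and Chen and Lu (2026) prove a trade-off between regret and the variability of pull counts. These results do not determine search depth, because the bandits along a path share their samples and can be strongly dependent.

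## 4 Extreme Values and Resolution

The reward family enters our bounds through one number.

**Definition 4 (Resolution exponent).** A family $\mathcal F$ with bounded means $\mu(F)$ has resolution exponent $\gamma\in[1/2,1]$ if both of the following hold.

**(A)** For each $F\in\mathcal F$ there is $c>0$ with the following property. For all integers $T\ge3$ and $1\le n\le T$, some $G\in\mathcal F$ satisfies $\mu(G)\ge\mu(F)+cn^{-\gamma}\log^{-3}T$ and $F^n(E)\le e\,G^n(E)+T^{-3}$ for every event $E$ about $n$ samples.

**(B)** There are a constant $C_0$ and, for all $s\ge1$ and $0<\delta\le1/2$, a closed interval computed from $s$ samples that is *valid* with probability at least $1-\delta$ under every $F\in\mathcal F$. Valid means that it contains $\mu(F)$ and, if $s\ge C_0\log(1/\delta)$, has length at most $C_0(\log(1/\delta)/s)^\gamma$.

For $\xi<0$, the Generalized Pareto distribution $\mathrm{GP}(0,\sigma,\xi)$ has density $\sigma^{-1}(1+\xi x/\sigma)^{-1/\xi-1}$ on $[0,\sigma/|\xi|]$. It is the short-tailed model of Asai and Wissow, and $\xi=-1$ gives a uniform distribution. The rates in the next theorem are classical. We verify them in the form that we need.

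**Theorem 3.** Fix $B>1$. The resolution exponent is

1. $\gamma=1$ for $\{U(l,u):-B<l<u<B\}$;
2. $\gamma=1/2$ for $\{\mathcal N(\mu,\sigma^2):|\mu|<B,\ 0<\sigma<B\}$;
3. $\gamma=\max(1/2,|\xi|)$ for $\{\mathrm{GP}(0,\sigma,\xi):0<\sigma<B\}$, with $\xi\in(-1,0)$ fixed.

*Proof of (A).* Let $\lambda=1+3\log T$ and $\eta=cn^{-\gamma}\log^{-3}T$, with $c$ small. We raise the mean by a constant multiple of $\eta$ and check that $\rho=dF/dG$ satisfies $(\mathbb E_F\rho^\lambda)^n\le e$. By Markov's inequality, the likelihood ratio of $n$ samples then exceeds $e$ with $F$-probability at most $e^{1-\lambda}=T^{-3}$, which gives (A).

In case 1, extend the support to the right by a fraction $\eta$ of its length, so that $\mathbb E_F\rho^\lambda=(1+\eta)^\lambda$. In case 2, shift by $\eta\sigma$, so that $\mathbb E_F\rho^\lambda=e^{\lambda(\lambda+1)\eta^2/2}$. Both suffice for small $c$.

In case 3, put $k=1/|\xi|$, rescale the support of $F$ to $[0,1]$, and give $G$ the support $[0,1+\eta]$. In terms of $y=1+\eta-x$, the density of $G$ is at most $ky^{k-1}$, and

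$$\rho=(1+\eta)^k(1-\eta/y)_+^{k-1}\in[\,1-k\eta/y,\ 1+\eta\,].$$

Hence

$$\mathbb E_G(\rho-1)^2\le\int_0^2(1\wedge2k\eta/y)^2\,ky^{k-1}dy\le C\eta^{1/\gamma}\log(2/\eta).$$

Since $\mathbb E_G\rho=1$ and $\lambda\eta\le1$, Taylor's theorem gives $\mathbb E_F\rho^\lambda=\mathbb E_G\rho^{\lambda+1}\le1+C\lambda^2\eta^{1/\gamma}\log(2/\eta)$. This is at most $1+1/n$ for small $c$.

*Proof of (B).* In case 1, use $\mathbb R$ for $s=1$. For $s\ge2$, use the following adaptation of the CHK-Uniform index:

$$\left[\hat u-\tfrac y2(\hat u-\hat l),\ \ \hat l+\tfrac y2(\hat u-\hat l)\right],\qquad y=\delta^{-1/(s-1)}.\tag{2}$$

For $U(0,1)$, the pair $(\hat l,\hat u)$ has density $s(s-1)(b-a)^{s-2}$ on $0<a<b<1$. The upper end of (2) is thus below $1/2$ with probability $\int_0^{1/2}s((1-2a)/y)^{s-1}da=\delta/2$. The lower end is symmetric. The length is $(y-1)(\hat u-\hat l)$, which is at most $8B\log(1/\delta)/s$ once $s\ge4\log(1/\delta)$.

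When $\gamma=1/2$, use the sample mean with the Gaussian or Hoeffding tail bound. In case 3 with $k<2$, the mean is $u/(k+1)$, where $u=k\sigma$ is the right endpoint. For $0\le x\le1$ we have $\mathbb P(\hat u<(1-x)u)\le e^{-sx^k}$. So $u\in[\hat u,\ \hat u+kB(\log(1/\delta)/s)^{1/k}]$ with probability at least $1-\delta$. ∎

The interval (2) does not use $B$, and it needs only the minimum and maximum that Full Bellman backup maintains.

## 5 Lower Bound for All Tree Policies

A deep path in a small tree contains many nodes that neglect a child. A change of measure in the style of Lai and Robbins (1985) shows that low regret makes such nodes rare. Counting them over the whole tree lets us avoid any assumption on how they depend on each other.

**Theorem 4.** Suppose that (A) holds, and fix $F\in\mathcal F$ and $q\ge1$. There is a constant $C$, depending also on $F$, such that for every tree policy, every $T\ge3$ and every $d\ge8\lceil\log_2T\rceil$,

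$$\mathbb P(\tau_d\le T)\le\frac{C\,T\log^{4q+2}T}{d^{1+q\gamma}}\ \max_{1\le m\le T}\left(\frac{R_q(m)}{m^{1-\gamma}}\right)^{q}+\frac CT .$$

*Proof.* Fix a node $v$, a child $i$, and integers $1\le n\le m/2$ with $m\le T$. The event $\{N_i(m)\le n\}$ is determined by the first $n$ labels in the stream of $vi$ and the labels outside the subtree of $vi$.

Replace $F$ in that subtree by the distribution $G$ from (A), and let $\Delta=\mu(G)-\mu(F)$. In the new instance the event implies $\hat R(m)\ge\Delta m/2$, so its probability is at most $(2R_q(m)/(\Delta m))^q$. Apply (A) to the $n$ rewards, with their seeds and the outside labels held fixed. On the plateau, this gives

$$\mathbb P(N_i(m)\le n)\le C\left(\frac{R_q(m)\,n^\gamma\log^3T}m\right)^q+T^{-3}.\tag{3}$$

Put $J=\lceil\log_2T\rceil$ and $D=d/J\ge8$. For a power of two $m$ with $D/2\le m<T$, call $v$ *$m$-lopsided* if its stream has $\min_iN_i(m)\le\lfloor4m/D\rfloor$. This depends only on the subtree of $v$, and $1\le\lfloor4m/D\rfloor\le m/2$.

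Suppose that $\tau_d\le T$. Take an evaluated path $v_0,\dots,v_d$, and let $t_k$ of the first $T$ trials reach $v_k$, so that $T=t_0>\dots>t_d\ge1$. Group the indices $k<d$ by the power of two $m$ with $m<t_k\le2m$. There are at most $J$ groups, so one has at least $D$ members.

In that group the positive integers $t_k-t_{k+1}$ sum to at most $2m$. Hence $m\ge D/2$, and at least $D/2$ members have $t_k-t_{k+1}\le4m/D$. Each such $v_k$ has made at least $m$ pulls, of which fewer than $t_k-t_{k+1}$ left the path. It is therefore $m$-lopsided.

So, for one of at most $J$ values of $m$, at least $D/2$ of the first $T$ evaluated nodes are $m$-lopsided. By Lemma 1, Eq. 3 and Markov's inequality, for each $m$ this has probability at most

$$\frac{2T}D\cdot K\left[C\left(\frac{R_q(m)\log^3T}{m^{1-\gamma}D^\gamma}\right)^q+T^{-3}\right].$$

Sum over $m$ and substitute $D=d/J$. ∎

**Smallest possible regret.** Take $T=m$ even and $n=m/2$ in Eq. 3. One of the first two arms has $N_i(m)\le m/2$ with probability at least $1/2$, so $R(m)=\tilde\Omega(m^{1-\gamma})$. The regret exponents of interest are thus $1-\gamma\le\alpha<1$.

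**Concentrated regret.** If $R_q(t)=\tilde O(t^{1-\gamma})$, then Thm. 4 gives $\mathbb E\tau_d=\tilde\Omega(d^{1+q\gamma})$. A policy whose regret is near-optimal in every moment therefore needs superpolynomial time. A fast policy with near-optimal expected regret has to rely on rare, long commitments, and we now construct one.

## 6 Tree Policy with Random Backjumps

Fix a family with resolution exponent $\gamma$ and a number $\alpha\in[1-\gamma,1)$. Put

$$\beta=\frac{1+\gamma}{\alpha+\gamma}\in(1,2],\qquad\kappa=1-\frac1\beta,\qquad\text{so that}\quad\alpha=1-\kappa-\kappa\gamma .$$

Each node $w$ uses its seed to draw an integer $r_w\ge0$ with generating function

$$f(z)=z+(1-z)^\beta/\beta .$$

The coefficients of $f$ are nonnegative, $\mathbb P(r_w=0)=1/\beta$, and $\mathbb Er_w=1$. This distribution is standard in the theory of critical branching processes (Zolotarev 1957). Backtracking by a random amount is also an old idea in satisfiability (Lynce, Baptista, and Marques-Silva 2001). Here its purpose is to coordinate the bandits along a path.

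**Definition 5 (Tour).** The *tour of $v$* is a sequence of visits to nodes in the subtree of $v$. Start with an empty stack and repeat the following step.

1. If the stack is empty, *restart*. Begin at $v$. While the current node has been visited, move to whichever of its first two children has fewer visited nodes in its subtree, preferring the first in a tie. Push the node reached.
2. Pop the top node $w$ and visit it. Push $w2$, then $w1$.
3. Delete the top $r_w$ nodes of the stack, or all of them if there are fewer.

The *first dive* consists of the steps until the stack first becomes empty after a deletion. Its length is $\Lambda_v$.

A tour is a schedule defined by the seeds, and visiting a node does not mean that the search evaluates it. A tour never repeats a node, and it visits parents before children. Lemma 1 therefore applies to it.

**Lemma 2.** Let $w$ lie in the subtree of $v$.

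(a) The nodes of the tour of $v$ that lie in the subtree of $w$ form a prefix of the tour of $w$.

(b) Let $L_w$ of the first $S$ nodes of the tour of $v$ lie in the subtree of $w$. Then $\sum_{w:L_w>\Lambda_w}L_w\le S\log_2(2S)$.

*Proof.* Nothing below $w$ is visited or pushed before $w$ is visited. From that step on, we maintain the following invariant: the stack entries in the subtree of $w$ are on top, and they equal the stack of the tour of $w$ after the same number of visits in that subtree.

While there are such entries, the two tours take the same step. When there are none, the tour of $v$ can return to the subtree only by a restart that passes through $w$. From $w$ downward, this is also the restart of the tour of $w$. This proves the invariant and (a).

If $L_w>\Lambda_w$, then within the first $S$ steps a restart passed through $w$ after $w$ was visited. Each move of a restart at least halves the number of visited nodes in the current subtree. So $w$ is at most $\log_2S$ levels below $v$. On each level the $L_w$ sum to at most $S$, which gives (b). ∎

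**Lemma 3.** For all integers $M\ge1$, the following hold.

(a) $\mathbb E[\Lambda_v\wedge M]\le6M^{1-\kappa}$ and $\mathbb E[(\Lambda_v\wedge M)^\kappa]\le6(1+\log M)$.

(b) Given the seeds of the first $j$ nodes of the tour, node number $j+M+1$ is fewer than $d$ levels below $v$ with probability at most $3dM^{-1/\beta}$.

*Proof.* Let $W_j$ be the sum of $1-r_w$ over the first $j$ nodes of the tour. By Lemma 1 this is a random walk, and its upward steps have size one. Let $H_k$ be its hitting time of $k\ge1$, which is a sum of $k$ independent copies of $H_1$.

Put $x=M/(M+1)$ and $\phi=\mathbb Ex^{H_1}$. Conditioning on the first step gives $\phi=xf(\phi)$, that is,

$$(1-\phi)^\beta=\beta\phi/M.\tag{4}$$

We have $\Lambda_v>j$ exactly when $W_0,\dots,W_j\ge0$. By reversing the order of the steps (the duality argument of Feller 1971), this has the same probability as $W_j=\max_{i\le j}W_i$. The running maximum increases at step $j+1$ exactly when the latter event holds and the next $r_w$ is zero. Therefore, using Eq. 4 at the end,

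$$\mathbb E[\Lambda_v\wedge M]=\beta\,\mathbb E\max_{j\le M}W_j=\beta\sum_{k\ge1}\mathbb P(H_k\le M)\le\beta x^{-M}\frac\phi{1-\phi}\le2eM^{1/\beta}.$$

This is the first bound in (a). It implies $\mathbb P(\Lambda_v\ge j)\le6j^{-\kappa}$. Since $j^\kappa-(j-1)^\kappa\le j^{\kappa-1}$, we get $\mathbb E[(\Lambda_v\wedge M)^\kappa]\le\sum_{j\le M}6/j$.

For (b), induction shows that the $k$-th stack entry from the bottom is at least $k-1$ levels below $v$. Just before the pop in step $j+M+1$, the stack has at least $1+\max_{0\le i\le M}(W_{j+M}-W_{j+i})$ entries. By reversal, the probability in (b) is at most

$$\mathbb P(H_d>M)\le\frac{1-\phi^d}{1-x^M}\le2d(1-\phi)\le3dM^{-1/\beta}.\qquad∎$$

The policy follows the tour, gives every child a minimum number of pulls, and overrides a choice that is demonstrably inferior. Let

$$\delta_{t,s}=\frac1{2s^2\,t\,e^{\sqrt{\log t}}}.$$

**Definition 6 (GUCT-Backjump).** The $t$-th pull at $v$ is chosen as follows.

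1. Let $L$ be the length of the longest prefix of the tour of $v$ whose nodes are all evaluated. The next node of the tour is the *target*. The *quota* is $L^\kappa$ if $L<\Lambda_v$, and $L$ otherwise.
2. If some child has fewer pulls than the quota, propose a child with the fewest pulls. Otherwise, propose the child whose subtree contains the target.
3. Give each child with $s\ge1$ rewards the interval of (B) at level $\delta_{t,s}$, and each unpulled child the interval $\mathbb R$. If the interval of the proposed child lies strictly below that of another child, pull a child whose interval has the largest upper end. Otherwise, pull the proposed child.

We call a pull a *veto* if the proposal was overridden. Otherwise it is a *quota pull* or a *tour pull*, according to step 2. The target and the quota are determined by revealed seeds, so this is a tree policy. It does not use $d$, $p$, $F$ or a horizon. Note that $1\le L\le t$.

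For the analysis, fix an instance at $v$ and a node $w$ in its subtree. Call a pull number $t$ *unreliable* at $w$ if, for some child and some $s\ge1$, the first $s$ rewards of that child's stream give an invalid interval at level $\delta_{t,s}$. Let $Y_w$ count the unreliable pull numbers. Then

$$\mathbb EY_w\le K\sum_{t,s}\delta_{t,s}\le C .$$

If all children of $w$ have the same mean, valid intervals intersect, so $w$ makes at most $Y_w$ vetoes. This applies to every $w\ne v$, and on a plateau also to $v$.

Let $\mathrm{Cost}(S)$ count the trials at $v$ that begin while one of the first $S$ nodes of its tour is unevaluated, excluding trials that begin with a veto at $v$.

**Lemma 4.** For every instance at $v$, every finite stopping time $S$ of its tour, and every integer $M\ge2$,

$$\mathbb E\,\mathrm{Cost}(S)\le C\left(\mathbb ES\cdot\log M+\mathbb E[S^2\mathbf 1_{S>M}]\right).$$

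*Proof.* Let $w_1,w_2,\dots$ be the tour, and define $L_w$ as in Lemma 2. Put $g_w=L_w^\kappa$ if $L_w\le\Lambda_w$, and $g_w=L_w$ otherwise.

By Lemma 2(a), every node on the way from $v$ to its target has that same target. A trial consisting only of tour pulls thus evaluates the target. Including the trial that evaluates $v$, at most $S$ counted trials are of this kind.

Charge every other counted trial to the first node $w$ at which it makes a quota pull or a veto. This node is an ancestor of the target, so it is among $w_1,\dots,w_S$. The target is among the first $L_w$ nodes of the tour of $w$, so the quota at $w$ is at most $g_w$. Hence $w$ is charged for at most $K\lceil g_w\rceil\le2Kg_w$ quota pulls and at most $Y_w$ vetoes. This gives

$$\mathrm{Cost}(S)\le S+\sum_{j\le S}\left(2Kg_{w_j}+Y_{w_j}\right).\tag{5}$$

We always have $\sum_{j\le S}g_{w_j}\le S^2$. When $S\le M$, Lemma 2(b) also gives

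$$\sum_{j\le S}g_{w_j}\le\sum_{j\le S}(\Lambda_{w_j}\wedge M)^\kappa+S\log_2(2M).$$

Take expectations using Lemmas 1(b) and 3(a). ∎

**Theorem 5 (Main results).** Let $\mathcal F$ have resolution exponent $\gamma$. Let $1-\gamma\le\alpha<1$ and $\beta=(1+\gamma)/(\alpha+\gamma)$, and fix $F\in\mathcal F$.

(i) Every tree policy with $R(t)=\tilde O(t^\alpha)$ has $\mathbb E\tau=\tilde\Omega(d^\beta+1/p)$ on the plateaus $(F,d,p)$.

(ii) GUCT-Backjump has $\mathbb E\tau=O\big((d^\beta+1/p)\log(d^\beta+1/p)\big)$ on these plateaus.

(iii) GUCT-Backjump has $R(t)=O(t^\alpha\log^{1+\gamma}t)$.

(iv) For uniform rewards, with the intervals (2), GUCT-Backjump is asymptotically optimal at every node.

*Proof of (i).* With $q=1$, the first term in Thm. 4 is $\tilde O(T^{\alpha+\gamma})/d^{1+\gamma}$. Take $T=\lfloor d^\beta/\log^ad\rfloor$ for a large constant $a$. Then $\mathbb P(\tau_d\le T)\to0$ as $d\to\infty$. Combine this with $\mathbb E\tau\ge1/p$.

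*Proof of (ii).* Let $v$ be the root and $S$ the position of the first exit in its tour. Then $\tau\le\mathrm{Cost}(S)+Y_v$.

Divide the tour into blocks of $2b$ nodes, where $b=\lceil(12d)^\beta+2/p\rceil$, and condition on all blocks before a given one. By Lemma 3(b), each of its last $b$ nodes has depth less than $d$ with probability at most $1/4$. With probability at least $1/2$, at least $b/2$ of them therefore have depth $d$ or more. In that case one of them is an exit with probability at least $1-1/e$.

Each block thus contains an exit with conditional probability at least $1/4$. Hence $\mathbb ES\le8b$ and $\mathbb ES^3\le Cb^3$. Apply Lemma 4 with $M=b^2$. Since $\mathbb E[S^2\mathbf 1_{S>M}]\le\mathbb ES^3/M\le Cb$, we obtain $\mathbb E\tau\le Cb\log b$.

*Proof of (iii).* Fix an instance at $v$, a horizon $T\ge2$, a suboptimal arm $i$ and an optimal arm $i^*$. Let $n$ be any positive integer such that, at reliable pulls numbered at most $T$, every child with at least $n$ pulls has an interval of length at most $\Delta_i/3$.

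Consider such a reliable pull that goes to $i$ when $i$ already has at least $n$ pulls.

- It is not a veto, because the upper end for $i$ is below $\mu^*$ and the upper end for $i^*$ is not.
- Arm $i^*$ has fewer than $n$ pulls, because otherwise the proposal of $i$ would have been overridden.
- It is not a quota pull, because $i^*$ has fewer pulls than $i$.

So it is a tour pull, and the quota is less than $n$. Either $L<n$, or both $L<\Lambda_v$ and $L<n^{1/\kappa}$. The target is therefore among the first $S$ nodes of the tour, where

$$S=n+(\Lambda_v\wedge M),\qquad M=\lceil n^{1/\kappa}\rceil\wedge(T+1).$$

This $S$ is a stopping time, and we have shown that

$$N_i(T)\le n+Y_v+\mathrm{Cost}(S).\tag{6}$$

The gaps are bounded, and $\log(1/\delta_{t,s})\le C\log T$ for $s,t\le T$. By (B), we may take $n=\lceil C_1\Delta_i^{-1/\gamma}\log T\rceil$ for a large constant $C_1$. Then $\Delta_i\le C(\log T/n)^\gamma$.

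If $n>T$, arm $i$ contributes at most $\Delta_iT\le CT^{1-\gamma}\log^\gamma T$, which suffices. Otherwise $S\le2T+1$, and Eq. 6 with Lemmas 3(a) and 4 gives

$$\Delta_i\,\mathbb EN_i(T)\le C\left(n^{1-\gamma}+n^{-\gamma}M^{1-\kappa}\right)\log^{1+\gamma}T .$$

Here $n^{1-\gamma}\le T^\alpha$. Since $n\ge(M/2)^\kappa$, the second term is at most $2M^{1-\kappa-\kappa\gamma}=2M^\alpha\le4T^\alpha$. Summing over $i$ proves (iii).

*Proof of (iv).* Fix a uniform instance, a suboptimal arm $i$ and $0<\epsilon<\Delta_i/2$. Constants may now depend on these. Let $\Delta_{\min}$ be the smallest positive gap. Choose $n_t=\lceil C_2\log(t+1)\rceil$ so that, at reliable pulls numbered at most $t$, having at least $n_t$ pulls guarantees an interval of length at most $\epsilon\wedge(\Delta_{\min}/3)$.

Call $t$ *starved* if every optimal arm has fewer than $n_t$ pulls before pull $t$. We first show that the expected number of starved $t$ is finite.

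If $t$ is starved, the suboptimal arms have at least $t-1-Kn_t$ pulls. Apply Eq. 6 to each of them with $T=t$ and $n=n_t$. Then apply Eq. 5 with the deterministic value $S_t=n_t+\lceil n_t^{1/\kappa}\rceil$, which is at least $S$ and is polylogarithmic in $t$. We obtain

$$t\le CS_t^2+2K\sum_{j\le S_t}Y_{w_j}.$$

Let $Y'_w$ count only the unreliable pull numbers above $\sqrt t$. Then $Y_w\le\sqrt t+Y'_w$, and summing the failure probabilities gives

$$\mathbb EY'_w\le C\sqrt{\log t}\;e^{-\sqrt{(\log t)/2}}.$$

For large $t$, starvation implies $\sum_{j\le S_t}Y'_{w_j}\ge t/(4K)$. By Lemma 1 and Markov's inequality, this has probability at most $Ct^{-1}S_t\sqrt{\log t}\,e^{-\sqrt{(\log t)/2}}$, which is summable in $t$.

Now consider a pull of $i$ whose number $t\le T$ is reliable and not starved. Some optimal arm has lower end at least $\mu^*-\epsilon$. Whether or not the pull is a veto, the upper end for $i$ must then be at least $\mu^*-\epsilon$.

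Apart from initial pulls whose expected number is finite, arm $i$ has $s\ge2$ rewards and $\hat l\le l_i+\epsilon$. By Eq. 2,

$$(s-1)\log\left(1+\frac{2(\Delta_i-2\epsilon)}{u_i-l_i}\right)\le\log\frac1{\delta_{t,s}}\le\log T+\sqrt{\log T}+\log(2s^2).$$

Each value of $s$ occurs at most once, and the expected number of excluded pulls is bounded independently of $T$. Therefore

$$\limsup_{T\to\infty}\frac{\mathbb EN_i(T)}{\log T}\le\frac1{\log\left(1+2(\Delta_i-2\epsilon)/(u_i-l_i)\right)}.$$

Letting $\epsilon\to0$ matches Eq. 1. The policy does not use $B$, so this holds for every uniform instance. ∎

**Effect of the tail.** At the smallest possible regret, $\alpha=1-\gamma$, the optimal time to reach depth $d$ is $\tilde\Theta(d^{1+\gamma})$. The exponent is $3/2$ for Gaussian rewards, $1+\max(1/2,|\xi|)$ for the Generalized Pareto family of Thm. 3, and $2$ for uniform rewards. At a fixed regret exponent, a larger $\gamma$ allows faster search. For example, regret $\tilde O(\sqrt t)$ costs $\tilde\Theta(d^{3/2})$ evaluations with Gaussian rewards and $\tilde\Theta(d^{4/3})$ with uniform rewards.

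## 7 Conclusion

Earlier work observed that bandits with better regret can make worse planners, without knowing whether this could be avoided. On plateaus it cannot be avoided entirely. Worst-case regret $t^\alpha$ requires $d^{(1+\gamma)/(\alpha+\gamma)}$ evaluations up to logarithmic factors, and GUCT-Backjump achieves this for every feasible $\alpha<1$. UCB1-Uniform gets linear escape time at the price of linear regret. CHK-Uniform is superpolynomially slower than asymptotic optimality requires.

These results concern trees with independent heuristic values and count node evaluations. We ran no experiments, and we do not claim that plateaus explain the whole gap seen on benchmarks. The lower bound does not cover algorithms that pass instructions down the tree, such as the budgeted searches of Bilevel MCTS (Asai 2025). The upper bound uses seeds backed up from descendants, and it remains open whether an ordinary bandit, seeing only rewards and its own randomness, can attain the same curve.
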